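# Learning to Control Linear Systems with Multiplicative Noise from Designed Rollouts: The Optimal Dimension Dependence Is $nm^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the amount of data needed to control an unknown linear system with multiplicative noise depends on its $n$ states and $m\le n$ inputs. The noise is i.i.d. and satisfies a fourth-moment condition that covers Gaussian noise of every covariance. The learner may choose the initial state of each rollout adaptively. With probability $0.9$, the proposed algorithm finds a mean-square stabilizing gain from $\tilde O(nm^2)$ transitions, and a gain within a factor $1+\varepsilon$ of the optimal quadratic cost from $\tilde O(nm^2/\varepsilon)$ transitions. The hidden factors are polynomial in the moment constant and in the inverse decay rate of a stabilizing (respectively, the optimal) closed loop. They are only polylogarithmic in all norms and condition numbers. Bounds on these quantities are assumed known, but no stabilizing gain is. Lower bounds matching in $n$, $m$ and $\varepsilon$ hold for Gaussian systems with known nominal matrices and condition numbers of order $n$. On the same class, estimating the identifiable part of the noise covariance to relative error $\varepsilon$ takes $\Omega(n^3/\varepsilon^2)$ transitions. If initial states are standard Gaussian instead of designed, stabilization can take exponentially many.

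## 1 Introduction

A linear system has multiplicative noise when its coefficients fluctuate randomly from one step to the next. The quadratic control problem for such systems is solved by a Riccati equation (Wonham, 1967; De Koning, 1982). That equation involves the covariance of the noise as well as the nominal matrices.

The usual route from data to a controller therefore passes through identification. Xing et al. (2022) carry out this step with multiple-trajectory data. They leave adaptive input design and end-to-end guarantees for control open.

This route is expensive. The identifiable part of the covariance has order $n^4$ entries, while a gain has only $mn$. Large signals do not help either. Under additive noise, $n+m$ experiments of large amplitude reveal the system to any accuracy, but multiplicative noise grows with the signal. It is thus natural to ask how much data control itself requires.

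### 1.1 Related Work

Xing et al. (2022) characterize the part of the covariance that determines the second-moment dynamic, and estimate it by least squares. Each of their rollouts contains order $n^2$ transitions, and their constants can grow exponentially with the rollout length. Single-trajectory estimators are studied by Di and Lamperski (2021) and, in continuous time, by Liu and Wang (2026).

The closest work on control is by Coppens and Patrinos (2020, 2022). They prove that controllers designed from estimated moments have suboptimality of order $1/N$ after $N$ samples. The second paper observes that its dimension dependence is worse than for additive noise, and leaves the correct dependence open. Gravell et al. (2021) give a polynomial sample bound for policy gradient with bounded noise and a stabilizing initial gain. Guo et al. (2025) avoid the initial gain by semidefinite programming. We know of no earlier upper and lower bounds for this problem that match in the dimensions. For additive noise, see Simchowitz and Foster (2020) for optimal regret and Tsiamis et al. (2022) for exponential hardness.

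Several of our tools adapt known ideas.

- The backward pass is policy search by dynamic programming (Bagnell et al., 2003). Moghaddam et al. (2025) use a backward scheme for the standard regulator problem.
- Vanneste (2010) uses resampling to estimate moments of random matrix products. Our variance calculation resembles the one for tensor-train sketches (Rakhshan and Rabusseau, 2020).
- Lemma 2(ii) follows the recursive preconditioning of Kamath et al. (2019).
- The design criterion is of the type studied by Kiefer and Wolfowitz (1960).
- A quadratic dependence on the number of decision variables also occurs in noisy derivative-free optimization (Shamir, 2013).

### 1.2 Contributions

1. Under a fourth-moment condition and with adaptively chosen initial states, $\tilde O(nm^2/\varepsilon)$ transitions suffice for $(1+\varepsilon)$-optimal control (Theorems 1 and 2). The bound is polynomial in the horizon and polylogarithmic in the conditioning. The main new step is a design of initial states that covers the unknown optimal trajectory while learning only $m\times m$ quadratic forms (Proposition 1).
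2. The dependence on $n$, $m$ and $\varepsilon$ is optimal up to logarithms once condition numbers of order $n$ are allowed. Identification on the same class needs $\Omega(n^3/\varepsilon^2)$ transitions (Theorem 3). For a fixed number of inputs and a fixed decay rate, control thus needs nearly linear data, and identification at least cubic data.
3. The freedom to choose initial states cannot be dropped. With standard Gaussian initial states, some single-input systems need exponentially many transitions, although Theorem 2 stabilizes them with polynomially many (Theorem 4).

### 1.3 Outline

Section 2 states the problem. Section 3 presents the algorithm and its guarantees, Section 4 the lower bounds, and Section 5 the conclusion. Proofs are in the Appendix.

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $X\oplus Y=\operatorname{blockdiag}(X,Y)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A dagger denotes the adjoint of a linear map. For $K\in\mathbb R^{m\times n}$ let $L_K=[I\ \ K^\top]^\top$. For a symmetric matrix $G$ of order $n+m$, with blocks $G^{xx},G^{ux},G^{uu}$, let $G[K]=L_K^\top GL_K$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

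## 2 Problem Formulation

Consider
$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t=M_tz_t,\qquad z_t=(x_t,u_t)\in\mathbb R^{n+m},\tag{1}$$
where $1\le m\le n$. The matrices $M_t=[A+\bar A_t\ \ B+\bar B_t]$ are independent copies of a random matrix $M$ with unknown law. The zero-mean terms $\bar A_t$ and $\bar B_t$ may be correlated with each other.

For known weights $Q,R$, the cost of the feedback $u_t=Kx_t$ is
$$J(K)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad x_0\sim\mathcal N(0,I).$$
Any other known nonsingular initial covariance reduces to $I$ by a change of coordinates.

**Assumption 1.** For known $\beta\ge1$ and $\kappa\ge2$:

(i) $\mathbb E(y^\top Mz)^4\le\beta\,[\mathbb E(y^\top Mz)^2]^2$ for all $y,z$.

(ii) $\mathbb EM^\top M\preceq\kappa I$, $\ \kappa^{-1}I\preceq Q\preceq\kappa I$, and $\kappa^{-1}I\preceq R\preceq\kappa I$.

Part (i) holds with $\beta=3$ for Gaussian noise of any covariance, singular or not. It also holds with $\beta=3$ for any number of noise directions with independent, centered, uniform coefficients.

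A gain $K$ is *$(\kappa,\gamma)$-stabilizing*, where $0<\gamma<1$, if $\|K\|\le\kappa$ and its closed loop satisfies
$$\mathbb E\|x_t\|^2\le\kappa(1-\gamma)^t\|x_0\|^2\quad\text{for all } t \text{ and } x_0.$$
Every mean-square stabilizing gain has this property for some $\kappa$ and $\gamma$.

Data are counted in *transitions*. In one transition, the learner chooses $z$ using everything seen so far and observes $Mz$ for a fresh copy of $M$. This is a rollout of length one from a designed initial state. A longer rollout is a sequence of transitions.

**Problem.** Using as few transitions as possible, find a mean-square stabilizing gain, or a gain with $J(K)\le(1+\varepsilon)J^\star$, where $J^\star$ is the optimal cost.

## 3 Learning Algorithm Based on Moment Propagation and Designed Rollouts

We first treat a finite horizon $\ell\ge1$ with terminal weight $0\preceq Q_f\preceq\kappa I$. Section 3.1 builds the algorithm, Section 3.2 analyzes one round of it, and Section 3.3 gives the sample bounds.

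### 3.1 Moment Dynamics and Algorithm Design

Second moments evolve through the order-preserving maps
$$\Phi(Z)=\mathbb E\,MZM^\top,\qquad\Phi_K(X)=\Phi(L_KXL_K^\top).$$
For a policy $\pi=(K_0,\dots,K_{\ell-1})$, define
$$P_\ell=Q_f,\qquad G_t=(Q\oplus R)+\Phi^\dagger(P_{t+1}),\qquad P_t=G_t[K_t],\qquad H_t=G_t^{uu}.\tag{2}$$
Its cost is $J_\ell(\pi)=\operatorname{tr}P_0$. If $G\succeq0$ and $H=G^{uu}\succ0$, the greedy gain $K^g=-H^{-1}G^{ux}$ satisfies
$$G[K]=G[K^g]+(K-K^g)^\top H(K-K^g).\tag{3}$$
Greedy gains at all times give the optimal policy $\pi^\star=(K_t^\star)$, with cost $J_\ell^\star$. Its matrices satisfy $P_t^\star\preceq P_t$ for every $\pi$.

The cost of an ordinary rollout can have relative variance exponential in $\ell$. We avoid this by redrawing the states from a Gaussian law at every step. Fix a policy, a starting time and a starting matrix $Y\succeq0$. Fix also matrices $O_t\succeq0$, numbers $a\ge1$ and $\sigma\ge0$, and an ensemble size $k$. Run
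$$Z_t=L_{K_t}Y_tL_{K_t}^\top+O_t,\qquad Y_{t+1}=\frac ak\sum_{i=1}^k(M_iz_i)(M_iz_i)^\top+\sigma I,\tag{4}$$
where the $z_i$ are drawn independently from $\mathcal N(0,Z_t)$. Each step uses $k$ new transitions.

**Lemma 1.** Suppose that Assumption 1(i) holds.

(i) Let $f=f_0+\sum_{t\le\ell}\langle C_t,Y_t\rangle$, with deterministic $f_0\ge0$ and $C_t\succeq0$. Then $\mathbb Ef^2\le(1+3\beta/k)^\ell(\mathbb Ef)^2$.

(ii) If $a=1+1/\ell$ and $k\ge C\beta\ell^2(n+\log(\ell/p))$, then with probability at least $1-p$, $\ Y_{t+1}\succeq\Phi(Z_t)+\sigma I$ at every step.

*Proof.* See Appendix A.

An *oracle* for $G\succeq0$ takes a vector $z$ and returns, with fresh randomness, a number $f\ge0$ such that
$$\mathbb Ef=z^\top Gz,\qquad\mathbb Ef^2\le2(z^\top Gz)^2.$$
To build an oracle for $G_t$, start (4) at time $t$ with $Y_t=0$, $O_t=zz^\top$ and all later $O_s=0$. Take $a=1$, $\sigma=0$ and $k=\lceil5\beta\ell\rceil$, and return
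$$\sum_{s=t}^{\ell-1}\langle Q\oplus R,Z_s\rangle+\langle Q_f,Y_\ell\rangle.$$
This is unbiased by linearity, and Lemma 1(i) gives the second-moment bound because $e^{3/5}<2$.

A call costs at most $6\beta\ell^2$ transitions and uses only the gains after time $t$. The construction works for any known positive semidefinite weights, which may vary with time. An oracle for $G$ also gives one for $U^\top GU$ when $U$ is known.

**Lemma 2.** Suppose that an oracle for an $r\times r$ matrix $H\succeq0$ is given, and let $0<\theta\le1$. Each of the following holds with probability at least $1-p$.

(i) If $\operatorname{tr}H\le r$, then $Cr^3\theta^{-2}\log(2r/p)$ calls yield a symmetric $\tilde H$ with $\|\tilde H-H\|\le\theta$.

(ii) Suppose that $h_0I\preceq H\preceq h_1I$ for known $h_0,h_1>0$, and let $j=1+\lceil\log_2(h_1/h_0)\rceil$. Then $Cr^3(j+\theta^{-2})\log(2rj/p)$ calls yield $\hat H$ with $H\preceq\hat H\preceq(1+\theta)H$.

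*Proof.* See Appendix A.

The next lemma is a randomized Newton step toward the greedy gain.

**Lemma 3.** Suppose that an oracle for $G\succeq0$ is given, and that $0\prec H=G^{uu}\preceq\hat H\preceq(1+\theta)H$. Let $Y\succ0$, $w>0$ and $\langle G[K],Y\rangle\le w$. For $i=1,\dots,N_1$, draw independently $x_i\sim\mathcal N(0,Y)$ and $v_i\sim\mathcal N(0,\frac wm\hat H^{-1})$, and let $f_i$ be the oracle value at $(x_i,Kx_i+v_i)$. Put
$$K'=K-\frac{m}{2wN_1}\sum_if_i\,v_ix_i^\top Y^{-1}.\tag{5}$$
Then $\mathcal E=(K'-K^g)^\top H(K'-K^g)$ satisfies
$$\mathbb E\,\mathcal E\preceq\theta^2G[K]+\frac{210\,m^2w}{N_1}\,Y^{-1}.$$

*Proof.* See Appendix A.

**Remark 1.** Along an optimal trajectory with second moment $X^\star$, the sampling error in (5) costs about $m^2\langle P,Y\rangle\langle Y^{-1},X^\star\rangle/N_1$. The choice $Y=I$ can lose the condition number of $P$. The choice $Y=P^{-1}$ gives the desired factor $nm^2$, but Lemma 2 would spend $n^3$ calls to learn $P$. We use instead that the optimal trajectory departs from the current one only through the $m$ inputs.

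We now fix the parameters
$$\lambda=\log(2n\ell\kappa),\qquad q=1+\lfloor\log_2m\rfloor,\qquad m_j=\lfloor m/2^j\rfloor,$$
$$\Omega=n(\ell+1)\kappa^{\ell+1},\qquad\sigma=\frac1{\kappa\ell\Omega},\qquad D_0=2\kappa\Omega^2,\qquad T=\lceil\log_2(\kappa D_0)\rceil.$$
Note that $q\le C\lambda$ and $3\le T\le C\ell\lambda$. For $s<t$, let
$$\Psi_{t,s}(S)=\Phi_{K_{t-1}}\circ\dots\circ\Phi_{K_{s+1}}\big(\Phi(0\oplus S)\big),\qquad F_s(Y)=\sum_{t=s+1}^{\ell}\Psi_{t,s}^\dagger(Y_t^{-1}).$$
The map $\Psi_{t,s}$ sends an input covariance at time $s$ to its effect on the state at time $t$. The $m\times m$ matrix $F_s(Y)$ is large on inputs whose effects are poorly covered by $Y=(Y_t)$. It equals $H_s$ for the state weights $Y_t^{-1}$ and zero input weight, so it has an oracle.

**Procedure Design$(\pi,D,p)$.** Every use of Lemma 2 has failure probability $p/(4q\ell)$.

1. For each $s<\ell$, find $\hat H_s$ with $H_s\preceq\hat H_s\preceq2H_s$ by Lemma 2(ii), using $h_0=1/\kappa$ and $h_1=\kappa(1+D/\sigma)$. Set $U_s=\hat H_s^{-1/2}$.
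2. For $j=0,\dots,q-1$:
   - (a) Set $S_s^{(j)}=(D/m_j)U_sU_s^\top$. Run (4) from $Y_0=I$ with $O_s=0\oplus S_s^{(j)}$, $a=1+1/\ell$, the above $\sigma$, and $k=\lceil C\beta\ell^2n\lambda/p\rceil$. Call the result $Y^{(j)}$.
   - (b) For each $s$, estimate the $m_j\times m_j$ matrix $\bar F_s=\frac D{\ell n}U_s^\top F_s(Y^{(j)})U_s$ by Lemma 2(i) with $\theta=1$. Multiply $U_s$ on the right by the matrix of the $m_{j+1}$ leading orthonormal eigenvectors of the estimate.
3. Return $Y_t=\sum_jY_t^{(j)}$ for $0\le t\le\ell$.

**Procedure Improve$(\pi,D,\eta,p)$.**

1. Compute $Y=\mathrm{Design}(\pi,D,p)$. Set
$$w=34q\ell^2D,\qquad\theta^2=\frac{p\eta}{68q\ell^3},\qquad N_1=\Big\lceil\frac{Cnm^2q^2\ell^5}{p\eta}\Big\rceil.$$
2. For $t=\ell-1,\dots,0$, let $G'_t$ and $H'_t$ be given by (2) for the gains $K'_{t+1},\dots,K'_{\ell-1}$ already chosen.
   - (a) Estimate $H'_t$ by Lemma 2(ii), with accuracy $\theta$, failure probability $p/\ell$, $h_0=1/\kappa$ and $h_1=\kappa(1+w/\sigma)$.
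   - (b) Compute $K'_t$ by (5) from $G'_t$, $K_t$ and $Y_t$.
3. Return $\pi'=(K'_t)$.

**Algorithm 1.**

1. Set $\pi=0$, $D=D_0$ and $p=1/(100T)$.
2. Repeat $T$ times:
   - (a) Replace $\pi$ by $\mathrm{Improve}(\pi,D,1/14,p)$.
   - (b) Run (4) from $Y_0=I$ with $O_t=0$, $a=1$, $k=\lceil24\beta\ell/p\rceil$ and no $\sigma I$ term. Let $\hat J$ be twice the accumulated cost.
   - (c) Replace $D$ by $2\hat J+D/14$.
3. Return $\mathrm{Improve}(\pi,D,\varepsilon/13,1/300)$.

The algorithm stops and returns zero if a step is undefined or if $D>13D_0$. Apart from sampling, it uses only matrix arithmetic and eigendecompositions.

### 3.2 Performance of Algorithm 1

For the analysis only, define
$$X_0^\star=I,\qquad X_{t+1}^\star=\Phi_{K_t^\star}(X_t^\star)+\sigma I.$$
We say that $D$ *bounds* $\pi$ if $\langle P_t,X_t^\star\rangle\le D$ for $0\le t\le\ell$.

**Proposition 1.** Suppose that Assumption 1 holds, that $D\le13D_0$ bounds $\pi$, and that $1/(100T)\le p\le1/100$. Then Design uses at most $C\beta nm^2\ell^4\lambda^2/p$ transitions. With probability at least $1-p$, there are matrices $\Xi_0,\dots,\Xi_\ell$, determined by the system, $\pi$ and the output $Y$, such that:

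(a) $\Xi_t\succeq X_t^\star$, $\ \Xi_t\succeq Y_t$, and $\Xi_{t+1}\succeq\Phi_{K_t}(\Xi_t)$;

(b) $\langle P_t,\Xi_t\rangle\le33q\ell^2D$;

(c) $\sum_t\langle Y_t^{-1},\Xi_t\rangle\le102q\ell^3n$.

*Proof.* See Appendix B.

**Remark 2.** Exciting all inputs equally, as in the pass $j=0$, would give a bound of order $nm$ in (c). Each further pass concentrates the excitation on the worst-covered half of the remaining input directions. This replaces the factor $m$ by $q$.

**Proposition 2.** Under the same conditions, let $0<\eta\le1$. Then Improve uses at most $C\beta nm^2\ell^8\lambda^2/(p\eta)$ transitions. With probability at least $1-3p$, its output satisfies
$$\langle P'_t,X_t^\star\rangle\le\langle P_t^\star,X_t^\star\rangle+\eta D,\qquad0\le t\le\ell.$$

*Proof.* See Appendix C.

### 3.3 Finite-Sample Analysis

**Theorem 1.** Suppose that Assumption 1 holds, $0\preceq Q_f\preceq\kappa I$ and $0<\varepsilon\le1$. Algorithm 1 uses at most
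$$C\beta\,nm^2\,\ell^8\lambda^2\big(\varepsilon^{-1}+\ell^2\lambda^2\big)$$
transitions. With probability at least $0.95$, it returns a policy with $J_\ell(\pi)\le(1+\varepsilon)J_\ell^\star$.

*Proof.* See Appendix D.

This theorem needs neither stabilizability nor controllability. A covariance-weighted average of the gains it returns gives a static controller.

**Theorem 2.** Suppose that Assumption 1 holds and that a $(\kappa,\gamma)$-stabilizing gain exists, with $\gamma$ known. For $0<\varepsilon\le1$, there is an algorithm that uses at most
$$C\beta\,\frac{nm^2}{\varepsilon}\,\gamma^{-10}\log^{14}\frac{2n\kappa}{\gamma\varepsilon}$$
transitions and returns a gain $\hat K$ such that, with probability at least $0.9$:

(i) $\hat K$ is mean-square stabilizing;

(ii) if the optimal gain is $(\kappa,\gamma)$-stabilizing, then also $J(\hat K)\le(1+\varepsilon)J^\star$.

*Proof.* See Appendix E.

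**Remark 3.** For stabilization alone, take $\varepsilon=1$. The open-loop growth, the noise intensity, the size of the gain and the transient amplification all enter through $\log\kappa$.

## 4 Lower Bounds

Following Xing et al. (2022), let $\tilde\Sigma'_A$ be the matrix of the map $X\mapsto\mathbb E\bar A_tX\bar A_t^\top$ on symmetric matrices, in half-vectorized coordinates. It is the identifiable part of the covariance of $\bar A_t$.

**Theorem 3.** There are absolute constants $c,C,\gamma_0,\varepsilon_0>0$ with the following property. Let $n\ge4$, $1\le m\le n$, $\gamma\le\gamma_0$, $\kappa\ge Cn$, $Q=I$ and $R=I$. Let $\mathcal S$ be the class of systems with Gaussian $\bar A_t$ and $\bar B_t=0$ that satisfy Assumption 1 with $\beta=3$ and whose optimal gain is $(\kappa,\gamma)$-stabilizing.

Suppose that a learner is given $A$ and $B$, uses at most $N$ transitions, and succeeds with probability at least $0.9$ on every system in $\mathcal S$.

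(i) If its task is to return a mean-square stabilizing gain, then $N\ge c\,nm^2/\gamma$.

(ii) If its task is to return a gain with $J(K)\le(1+\varepsilon)J^\star$, where $\varepsilon\le1$, then $N\ge c\,nm^2/(\gamma\varepsilon)$.

(iii) If its task is to estimate $\tilde\Sigma'_A$ with spectral-norm error at most $\varepsilon\|\tilde\Sigma'_A\|$, where $\varepsilon\le\varepsilon_0$, then $N\ge c\,n^3/\varepsilon^2$.

*Proof.* See Appendix F.

**Corollary 1.** Fix $\beta\ge3$ and $\gamma\le\gamma_0$, and let $Cn\le\kappa\le n^{O(1)}$. Consider the systems that satisfy Assumption 1 and whose optimal gain is $(\kappa,\gamma)$-stabilizing. Up to polylogarithmic factors, the minimax number of transitions is $nm^2$ for stabilization and $nm^2/\varepsilon$ for $(1+\varepsilon)$-optimal control.

The last result concerns rollouts from a fixed initial distribution, as used by Xing et al. (2022).

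**Theorem 4.** Let $k\ge1$, $n=2k+1$ and $m=1$. There are two systems with Gaussian noise that satisfy the hypotheses of Theorem 2(i) with $\beta=3$, $\gamma=1/(2k+2)$ and $\kappa=C5^k$, and that have the following property.

Suppose that every rollout starts from an independent $\mathcal N(0,I)$ state and contains at least one transition. Inputs and rollout lengths may be chosen adaptively. A learner that returns a mean-square stabilizing gain with probability at least $0.9$ on both systems needs at least $(10/9)^k/(4k+4)$ transitions.

*Proof.* See Appendix G.

**Remark 4.** For these systems, the bound of Theorem 2 is polynomial in $n$. The gap arises because their second moments are carried by states that ordinary rollouts almost never visit.

## 5 Conclusion and Future Work

With designed initial states and a fourth-moment condition, the worst-case sample complexity of control under multiplicative noise is $nm^2/\varepsilon$, up to logarithmic and horizon factors. When $m\ll n$, its dimension dependence is much smaller than that of identifying the covariance.

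The horizon dependence remains open: the upper bound has $\gamma^{-10}$ and the lower bound has $\gamma^{-1}$. The constants have not been tuned for practical use. Measurement noise and restricted sets of initial states are also left for future work.

## Appendix

By Minkowski's inequality, a positive semidefinite quadratic form $\psi$ in a centered Gaussian vector satisfies
$$\mathbb E\psi^2\le3(\mathbb E\psi)^2,\qquad\mathbb E\psi^4\le105(\mathbb E\psi)^4.\tag{6}$$
We also use two published inequalities.

**Lower tail** (Oliveira, 2016, Theorem 1.1). Let $\xi\in\mathbb R^n$ satisfy $\mathbb E(y^\top\xi)^4\le b\,[\mathbb E(y^\top\xi)^2]^2$ for all $y$. For $k\ge Cb\,\theta^{-2}(n+\log(2/p))$ independent copies, $k^{-1}\sum_i\xi_i\xi_i^\top\succeq(1-\theta)\mathbb E\xi\xi^\top$ with probability at least $1-p$.

**Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $X$ be a symmetric $r\times r$ random matrix with $\|X-\mathbb EX\|\le L$ and $\|\mathbb EX^2\|\le v$. The average of $N$ independent copies is within $\delta$ of $\mathbb EX$ in spectral norm, except with probability at most $2r\exp\{-N\delta^2/(2v+2L\delta/3)\}$.

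### A Proofs of Lemmas 1–3

**Lemma 1.** Let $\xi=Mz$, with $z$ centered Gaussian and independent of $M$. Conditioning on $z$ and using (6) gives
$$\mathbb E(y^\top\xi)^4\le\beta\,\mathbb E\big(z^\top\Phi^\dagger(yy^\top)z\big)^2\le3\beta\,[\mathbb E(y^\top\xi)^2]^2.$$
Part (ii) follows by applying the lower-tail inequality conditionally at each step, with $\theta=1/(\ell+1)$, and taking a union bound.

For (i), Minkowski's inequality gives $\mathbb E(\xi^\top P\xi)^2\le3\beta(\mathbb E\xi^\top P\xi)^2$ for every $P\succeq0$. Let $\bar f_t$ be the conditional expectation of $f$ given the recursion up to $Y_t$. The conditional mean of each step of (4) is an order-preserving linear map of $Y_t$ plus a positive semidefinite constant. Hence, given the past, $\bar f_{t+1}$ is a nonnegative constant plus an average of $k$ independent variables $\xi_i^\top P\xi_i$, for some deterministic $P\succeq0$. Its conditional mean is $\bar f_t$, so its conditional variance is at most $(3\beta/k)\bar f_t^{\,2}$. Iterating over at most $\ell$ steps proves (i). ∎

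**Lemma 2.** (i) Draw $g$ uniformly from the sphere of radius $\sqrt r$, let $f$ be the oracle value at $g$, and put
$$W=\frac{r+2}{2r}gg^\top-\frac12I.$$
Since $\mathbb E[(g^\top Hg)gg^\top]=\frac r{r+2}\big((\operatorname{tr}H)I+2H\big)$, we have $\mathbb EfW=H$.

For a unit vector $v$, we have $\mathbb E(v^\top g)^4\le3$ and $\mathbb E(v^\top g)^6\le15$. The inequalities of Minkowski and Hölder then give
$$\mathbb Ef^2\le6r^2,\qquad\mathbb Ef^2(v^\top g)^2\le30r^2.$$
Let $X=\min(f,\tau)W$ with $\tau=96r^2/\theta$. We have $(f-\tau)_+\le f^2/\tau$ and $|v^\top Wv|\le\frac32(v^\top g)^2+\frac12$. Therefore
$$\|\mathbb EX-H\|\le48r^2/\tau=\theta/2.$$
Also $\|W\|\le r$ and $W^2\preceq\frac{9r}4gg^\top+\frac14I$. Thus $\|X-\mathbb EX\|\le2\tau r$ and $\|\mathbb EX^2\|\le70r^3$. Matrix Bernstein with $\delta=\theta/2$ proves the claim for the average of copies of $X$.

(ii) Start from $\hat H_0=h_1I$. If $H\preceq\hat H_i$, then $\hat H_i^{-1/2}H\hat H_i^{-1/2}$ has trace at most $r$. Let $\tilde H$ estimate it to accuracy $\vartheta$ by (i), with failure probability $p/j$. Put $\hat H_{i+1}=\hat H_i^{1/2}(\tilde H+\vartheta I)\hat H_i^{1/2}$. Then
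$$H\preceq\hat H_{i+1}\preceq H+2\vartheta\hat H_i.$$
After $j-1$ steps with $\vartheta=1/4$, the estimate is at most $2H+h_0I\preceq3H$. One more step with $\vartheta=\theta/6$ finishes the proof. ∎

**Lemma 3.** Let $\Delta=K-K^g$ and $\Gamma=\frac m{2w}fvx^\top Y^{-1}$. We have
$$\mathbb E[f\mid x,v]=x^\top G[K]x+2v^\top H\Delta x+v^\top Hv.$$
By symmetry, only the middle term contributes to $\mathbb E\Gamma$, so $\mathbb E\Gamma=\hat H^{-1}H\Delta$. Hence $\mathbb EK'-K^g=(I-\hat H^{-1}H)\Delta$. Since $\|I-H^{1/2}\hat H^{-1}H^{1/2}\|\le\theta$, the bias contributes at most $\theta^2\Delta^\top H\Delta$ to $\mathbb E\mathcal E$. By (3), this is at most $\theta^2G[K]$.

For the variance, note that $\mathbb Ev^\top Hv\le w$ and $\mathbb Ef\le2w$. The oracle property, Hölder's inequality and (6) give, for every $y$,
$$\mathbb E\,y^\top\Gamma^\top H\Gamma y=\frac{m^2}{4w^2}\mathbb E\big[f^2\,(v^\top Hv)\,(x^\top Y^{-1}y)^2\big]\le\frac{m^2}{4w^2}\cdot2\cdot105\,(2w)^2\,w\;y^\top Y^{-1}y.$$
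The right side equals $210m^2w\,y^\top Y^{-1}y$. Averaging divides the variance by $N_1$. ∎

### B Proof of Proposition 1

Since $X_0^\star=I$ and $X_t^\star\succeq\sigma I$, we have $\operatorname{tr}P_0\le D$ and $\sigma\operatorname{tr}P_t\le D$. In particular, the bounds $h_0,h_1$ in step 1 are valid.

For a sequence $S=(S_s)$ of positive semidefinite $m\times m$ matrices, define
$$X_0(S)=I,\qquad X_{t+1}(S)=\Phi_{K_t}(X_t(S))+\Phi(0\oplus S_t)+\sigma I.$$
Then $X_t(S)=X_t(0)+\sum_{s<t}\Psi_{t,s}(S_s)$. By (2), the quantity $\langle P_t,X_t(S)\rangle$ increases by at most $\langle H_t,S_t\rangle+D$ in one step. Hence
$$\langle P_t,X_t(S)\rangle\le2\ell D+\sum_s\langle H_s,S_s\rangle.\tag{7}$$

*Step 1: comparison with the optimal trajectory.* Run (1) under $\pi^\star$ from $\mathcal N(0,I)$, adding independent $\mathcal N(0,\sigma I)$ disturbances. The state $x_t^\star$ has second moment $X_t^\star$. Put $v_s=(K_s^\star-K_s)x_s^\star$ and $V_s=\mathbb Ev_sv_s^\top$.

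By linearity, $x_t^\star$ is the state under $\pi$, driven by the same randomness, plus the responses of the closed loop of $\pi$ to the inputs $v_0,\dots,v_{t-1}$. Since $v_s$ is independent of $M_s,M_{s+1},\dots$, its response has second moment $\Psi_{t,s}(V_s)$. Applying Cauchy–Schwarz to these $t+1$ summands gives
$$X_t^\star\preceq(\ell+1)X_t(V).\tag{8}$$
Next, $(0,v_s)=L_{K_s^\star}x_s^\star-L_{K_s}x_s^\star$, and
$$\langle G_s[K_s^\star],X_s^\star\rangle\le\langle P_s^\star,X_s^\star\rangle+\langle P_{s+1},X_{s+1}^\star\rangle\le2D.$$
Consequently
$$\langle H_s,V_s\rangle\le2\langle G_s[K_s^\star],X_s^\star\rangle+2\langle P_s,X_s^\star\rangle\le6D.\tag{9}$$

*Step 2: the good event.* At each stage, condition on the success of the earlier stages. We always have $U_s^\top\hat H_sU_s=I$, so $\langle H_s,S_s^{(j)}\rangle\le D$. Also, the conditional mean of $Y_t^{(j)}$ is at most $(1+1/\ell)^\ell X_t(S^{(j)})\preceq eX_t(S^{(j)})$. By (7), the conditional mean of $\langle P_t,Y_t^{(j)}\rangle$ is at most $3e\ell D$.

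By Lemma 1(i) and Chebyshev's inequality, this variable exceeds twice its mean with probability at most $6\beta\ell/k$. Combine this with Lemma 1(ii) and a union bound. Except with probability $p/2$, for all $j$ and $t$,
$$\langle P_t,Y_t^{(j)}\rangle\le17\ell D,\qquad Y_t^{(j)}\succeq X_t(S^{(j)}),\qquad Y_{t+1}^{(j)}\succeq\Phi_{K_t}(Y_t^{(j)}).\tag{10}$$
The middle inequality implies
$$\langle F_s(Y^{(j)}),S_s^{(j)}\rangle=\sum_{t>s}\big\langle(Y_t^{(j)})^{-1},\Psi_{t,s}(S_s^{(j)})\big\rangle\le\ell n.$$
This says that $\operatorname{tr}\bar F_s\le m_j$, so Lemma 2(i) applies in step 2(b). All uses of Lemma 2 together fail with probability at most $p/2$.

*Step 3: the halving argument.* Fix $s$ and $j$. Since $m_{j+1}+1\ge m_j/2$, the $(m_{j+1}+1)$-th largest eigenvalue of $\bar F_s$ is at most $2$. The same eigenvalue of its estimate is at most $3$. The quadratic form of $\bar F_s$ is therefore at most $4$ on unit vectors in the span of the discarded eigenvectors.

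Let $E_j\subseteq\mathbb R^m$ be the image of that span under $U_s$, before $U_s$ is updated. Since $Y_t\succeq Y_t^{(j)}$, we have $F_s(Y)\preceq F_s(Y^{(j)})$. Hence
$$v^\top F_s(Y)v\le\frac{4\ell n}D\,v^\top\hat H_sv\qquad(v\in E_j).$$
The spaces $E_0,\dots,E_{q-1}$ are $\hat H_s$-orthogonal, and they span $\mathbb R^m$ because $m_q=0$. Decomposing a vector along them and using Cauchy–Schwarz gives
$$F_s(Y)\preceq\frac{4q\ell n}D\hat H_s\preceq\frac{8q\ell n}DH_s.\tag{11}$$

*Step 4: conclusion.* Put $\Xi_t=(\ell+1)X_t(V)+Y_t$. Part (a) follows from (8) and (10). By (7), (9) and (10),
$$\langle P_t,\Xi_t\rangle\le16\ell^2D+17q\ell D,$$
which gives (b). Since $X_t(0)\preceq Y_t$, (9) and (11) give
$$\sum_t\langle Y_t^{-1},X_t(V)\rangle\le(\ell+1)n+\sum_s\langle F_s(Y),V_s\rangle\le50q\ell^2n.$$
This gives (c).

Finally, $\log(h_1/h_0)\le C\ell\lambda$ and $\log(1/p)\le C\lambda$. The uses of Lemma 2 thus take at most $Cm^3\ell^2\lambda^2$ oracle calls. Step 2(a) takes $q\ell k$ transitions in total. Since $m\le n$, the stated count follows. ∎

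### C Proof of Proposition 2

Condition on a successful run of Design. Let $\mathcal E_t$ be the error matrix of Lemma 3 at stage $t$, and put $e_t=\langle\mathcal E_t,\Xi_t\rangle\ge0$.

Let $\tilde\pi$ be either $\pi$ or $\pi^\star$. By (2) and (3),
$$P'_t\preceq G'_t[\tilde K_t]+\mathcal E_t,\qquad G'_t[\tilde K_t]=\tilde P_t+\Phi_{\tilde K_t}^\dagger(P'_{t+1}-\tilde P_{t+1}).$$
Hence $P'_t\preceq\tilde P_t+\mathcal R_t$, where
$$\mathcal R_\ell=0,\qquad\mathcal R_t=\mathcal E_t+\Phi_{\tilde K_t}^\dagger(\mathcal R_{t+1})\succeq0.$$
Suppose that $0\preceq\tilde X_t\preceq\Xi_t$ and $\Phi_{\tilde K_t}(\tilde X_t)\preceq\tilde X_{t+1}$ for all $t$. Then $\langle\mathcal R_t,\tilde X_t\rangle\le\sum_{s\ge t}e_s$ by downward induction. Applying this to $(\pi^\star,X^\star)$ and to $(\pi,\Xi)$ gives
$$\langle P'_t,X_t^\star\rangle\le\langle P_t^\star,X_t^\star\rangle+\sum_{s\ge t}e_s,\tag{12}$$
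$$\max\big\{\langle G'_t[K_t],\Xi_t\rangle,\ \langle P'_{t+1},\Xi_{t+1}\rangle\big\}\le33q\ell^2D+\sum_{s>t}e_s.\tag{13}$$

Let $\mathcal A_t$ be the event $\sum_{s>t}e_s\le\eta D$, which is determined before stage $t$. On $\mathcal A_t$, the right side of (13) is at most $w$. Thus $\langle G'_t[K_t],Y_t\rangle\le w$ and $\|P'_{t+1}\|\le w/\sigma$, so the parameters used at stage $t$ are valid.

Let $\mathcal B_t\subseteq\mathcal A_t$ be the event that the estimate of $H'_t$ also succeeds. Then $\mathbb P(\mathcal A_t\setminus\mathcal B_t)\le p/\ell$. Lemma 3 and Proposition 1(c) give
$$\sum_t\mathbb E[e_t\mathbf 1_{\mathcal B_t}]\le\ell\theta^2w+\frac{210m^2w}{N_1}\cdot102q\ell^3n\le p\eta D.$$
By Markov's inequality, except with probability $2p$, we have $\sum_te_t\mathbf 1_{\mathcal B_t}\le\eta D$ and no event $\mathcal A_t\setminus\mathcal B_t$ occurs. Downward induction then shows that every $\mathcal B_t$ occurs. Thus $\sum_te_t\le\eta D$, and (12) proves the claim.

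Each of the $\ell$ stages makes at most $Cnm^2\ell^5\lambda^2/(p\eta)$ oracle calls, each costing at most $6\beta\ell^2$ transitions. ∎

### D Proof of Theorem 1

For the zero policy, $\|P_t\|\le\kappa+\kappa\|P_{t+1}\|$, so $\operatorname{tr}P_t\le\Omega$. It follows that $1/\kappa\le J_\ell^\star\le\Omega$ and
$$\langle P_t^\star,X_t^\star\rangle\le J_\ell^\star+\sigma\ell\Omega\le2J_\ell^\star.\tag{14}$$
The zero policy also satisfies $P_t\preceq\kappa\Omega P_t^\star$, because $P_t^\star\succeq Q$ for $t<\ell$ and $P_\ell=P_\ell^\star$. Hence $D_0$ bounds it.

Consider a round in which $D\le13D_0$ bounds the current policy. Lemma 1(i) and Chebyshev's inequality give $J_\ell(\pi')\le\hat J\le3J_\ell(\pi')$, except with probability $p$. Suppose that this holds and that Improve succeeds. By Proposition 2 and (14), $D'=2\hat J+D/14$ bounds $\pi'$. Proposition 2 at $t=0$ gives
$$D'\le6\big(J_\ell^\star+D/14\big)+D/14=6J_\ell^\star+D/2.$$
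After $i$ rounds, therefore, $D\le12J_\ell^\star+2^{-i}D_0\le13D_0$. After $T$ rounds, $D\le13J_\ell^\star$. The last call to Improve then gives cost at most $(1+\varepsilon)J_\ell^\star$.

The total failure probability is at most $4T/(100T)+3/300=0.05$. The number of transitions is at most $C\beta nm^2\ell^8\lambda^2(T^2+1/\varepsilon)$. ∎

### E Proof of Theorem 2

We use the standard Riccati theory for mean-square stabilizable systems with $Q,R\succ0$ (De Koning, 1982). There is $P^\star\succ0$ with $P^\star=G^\star[K^\star]$, where $G^\star=(Q\oplus R)+\Phi^\dagger(P^\star)$ and $K^\star$ is its greedy gain. This gain is optimal, and $J^\star=\operatorname{tr}P^\star$.

Put $\mathcal E(K)=(K-K^\star)^\top(G^\star)^{uu}(K-K^\star)$. Identity (3) becomes
$$Q+K^\top RK+\Phi_K^\dagger(P^\star)=P^\star+\mathcal E(K).\tag{15}$$
For a mean-square stabilizing $K$, telescoping gives
$$J(K)-J^\star=\sum_{t\ge0}\langle\mathcal E(K),\Phi_K^t(I)\rangle.\tag{16}$$

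*The finite-horizon problem.* Let $K^\circ$ be a $(\kappa,\gamma)$-stabilizing gain, taken to be $K^\star$ in part (ii). Then $J(K^\circ)\le\bar J:=2n\kappa^4/\gamma$. Set
$$b=1200\bar J,\qquad Q_f=bI,\qquad\varepsilon'=\varepsilon/1800,\qquad\ell=\big\lceil\gamma^{-1}\log(bn\kappa^2/\varepsilon')\big\rceil.$$
The terminal cost of $K^\circ$ is at most $\varepsilon'/\kappa\le\varepsilon'J(K^\circ)$. Run Algorithm 1 with accuracy $\varepsilon'$ and with $b$ in place of $\kappa$. With probability at least $0.95$,
$$J_\ell(\pi)\le(1+3\varepsilon')J(K^\circ)\le2\bar J.$$
Let $X_t$ be the state second moments under $\pi$. Then $\operatorname{tr}X_\ell\le1/600$. Since $P^\star\preceq bI$, telescoping (15) gives
$$\sum_{t<\ell}\langle\mathcal E(K_t),X_t\rangle\le J_\ell(\pi)-J^\star.$$

*The static gain.* Run (4) under $\pi$ from $Y_0=I$, with $O_t=0$, $\sigma=0$, $a=1+1/\ell$, and $k$ as in Lemma 1(ii) for $p=0.01$. Then $\mathbb EY_t\preceq3X_t$. By that lemma and two uses of Markov's inequality, with probability at least $0.97$,
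$$Y_{t+1}\succeq\Phi_{K_t}(Y_t),\qquad\operatorname{tr}Y_\ell\le\tfrac12,\qquad\sum_{t<\ell}\langle\mathcal E(K_t),Y_t\rangle\le300\big(J_\ell(\pi)-J^\star\big).$$
Return
$$\hat K=\Big(\sum_{t<\ell}K_tY_t\Big)\bar Y^{-1},\qquad\bar Y=\sum_{t<\ell}Y_t.$$
Direct expansion shows that
$$\sum_{t<\ell}L_{K_t}Y_tL_{K_t}^\top-L_{\hat K}\bar YL_{\hat K}^\top=0\oplus\sum_{t<\ell}(K_t-\hat K)Y_t(K_t-\hat K)^\top\succeq0.\tag{17}$$
Applying $\Phi$ gives $\Phi_{\hat K}(\bar Y)\preceq\bar Y-I+Y_\ell\preceq\bar Y-I/2$. Hence $\sum_{t\ge0}\Phi_{\hat K}^t(I)\preceq2\bar Y$, which proves (i).

For (ii), pair (17) with the positive semidefinite matrix $[-K^\star\ \ I]^\top(G^\star)^{uu}[-K^\star\ \ I]$ and use (16):
$$J(\hat K)-J^\star\le2\langle\mathcal E(\hat K),\bar Y\rangle\le2\sum_{t<\ell}\langle\mathcal E(K_t),Y_t\rangle\le1800\,\varepsilon'J^\star=\varepsilon J^\star.$$

With $\Lambda=\log(2n\kappa/(\gamma\varepsilon))$, we have $\ell\le C\Lambda/\gamma$ and $\log(2n\ell b)\le C\Lambda$. Theorem 1 gives the sample bound, which also absorbs the last run of (4). ∎

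### F Proof of Theorem 3

Let $r=\lfloor(n-1)/3\rfloor\ge n/6$, $1\le d\le r$ and $0<\rho\le1$. Put $h=\sqrt{\rho/d}$. Every $\Theta\in\{\pm h\}^{d\times r}$ then has $\|\Theta\|_F^2=\rho r$.

The state has blocks $y\in\mathbb R$, $\xi,\zeta\in\mathbb R^r$ and $\omega\in\mathbb R^d$. Any remaining coordinates are mapped to zero. With independent standard Gaussian vectors $g,g',g''$, the dynamics are
$$\xi^+=r^{-1/2}y\,g,\qquad\zeta^+=\xi,\qquad\omega^+=B_0u,\qquad y^+=\alpha\big(g'^\top(\omega-\Theta\zeta)+g''^\top\zeta\big).\tag{18}$$
Here $0<\alpha\le1$ and $\|B_0\|\le1$. The nominal matrices do not depend on $\Theta$, $\bar B_t=0$, and $\mathbb EM^\top M\preceq CnI$.

**Lemma 4.** Let $\Theta$ be uniform on $\{\pm h\}^{d\times r}$. An estimator based on $N\le d^2r/(32\rho)$ adaptive transitions of (18) satisfies $\|\hat\Theta-\Theta\|_F^2\le\rho r/8$ with probability at most $6/7$.

*Proof.* We use Assouad's method (Tsybakov, 2009). Given the query, only $y^+$ carries information about $\Theta$. It is centered Gaussian with variance $\alpha^2\tau$, where $\tau=\|\delta\|^2+\|\zeta\|^2$ and $\delta=\omega-\Theta\zeta$. A query with $\zeta=0$ carries no information.

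Flipping the sign of $\Theta_{ij}$ changes $\tau$ to $\tau_{ij}=\tau\pm4h\zeta_j\delta_i+4h^2\zeta_j^2$, and $\tau_{ij}\ge\|\zeta\|^2$. The Kullback–Leibler divergence between the two Gaussians is at most $(\tau-\tau_{ij})^2/(2\tau\tau_{ij})$. Since $dh^2\le1$,
$$\sum_{i,j}\frac{(\tau-\tau_{ij})^2}{2\tau\tau_{ij}}\le\frac{32h^2\|\zeta\|^2\big(\|\delta\|^2+dh^2\|\zeta\|^2\big)}{2\tau\|\zeta\|^2}\le16h^2.$$
By the chain rule, the divergences between the laws of the whole experiment sum to at most $16h^2N$. By the inequalities of Pinsker and Jensen, the average total variation distance over the $dr$ flips is at most $\sqrt{8h^2N/(dr)}\le1/2$.

The expected fraction of wrong signs in $\hat\Theta$ is therefore at least $1/4$. On the event in the lemma, this fraction is at most $1/8$. If that event has probability $s$, then $1/4\le s/8+1-s$, so $s\le6/7$. ∎

*The systems for (i) and (ii).* Take $\gamma\le1/16$, $\alpha^2=1-4\gamma$, $d=\min(m,r)\ge m/6$ and $B_0=[I_d\ \ 0]$. By the intermediate value theorem, there is $\nu\in[3/(4\gamma),5/(4\gamma)]$ with
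$$4\gamma\nu=3+2\chi\rho,\qquad\chi=\frac{\nu\alpha^2}{2+\nu\alpha^2}.$$
Substitution shows that the Riccati equation is solved by
$$x^\top P^\star x=\|x\|^2+(\nu-1)y^2+(1+\nu\alpha^2)\|\xi\|^2+2\chi\|\Theta\xi\|^2+\nu\alpha^2\big(\|\omega-\Theta\zeta\|^2+\|\zeta\|^2\big).$$
The greedy input is $u=\chi B_0^\top\Theta\xi$. Moreover,
$$(G^\star)^{uu}\succeq\nu\alpha^2B_0^\top B_0,\qquad\operatorname{tr}P^\star\le C\nu r,\qquad0\le1-\chi\le4\gamma.$$
Under this input,
$$\mathbb Ey_{t+3}^2=\alpha^2\big(1+(1-\chi)^2\rho\big)\mathbb Ey_t^2\le(1-\gamma)^3\,\mathbb Ey_t^2.\tag{19}$$
For $t\le2$ we have $\mathbb E\|x_t\|^2\le Cn\|x_0\|^2$. The mean squared norms of $\xi_{t+1}$, $\zeta_{t+2}$ and $\omega_{t+2}$ are at most $\mathbb Ey_t^2$. The greedy gain is thus $(Cn,\gamma)$-stabilizing. It is optimal by (16), so the system lies in $\mathcal S$.

For any gain $K$, let $\Theta_K$ be the block of $B_0K$ that multiplies $\xi$. The vector $g$ that generates $\xi_{t+1}$ is independent of $y_t$ and of the other blocks of $x_{t+1}$. Hence, for every real $s$,
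$$\mathbb E\|B_0u_{t+1}-s\Theta\xi_{t+1}\|^2\ge r^{-1}\|\Theta_K-s\Theta\|_F^2\;\mathbb Ey_t^2.\tag{20}$$

*(i)* Taking $s=1$ gives
$$\mathbb Ey_{t+3}^2\ge\alpha^2\big(1+r^{-1}\|\Theta_K-\Theta\|_F^2\big)\mathbb Ey_t^2.$$
A stabilizing gain must therefore satisfy $\|\Theta_K-\Theta\|_F^2\le6\gamma r$. Apply Lemma 4 with $\rho=48\gamma$, which is at most $1$ for small $\gamma_0$.

*(ii)* A gain of finite cost is stabilizing. From $x_0\sim\mathcal N(0,I)$, we have $\mathbb Ey_{1+3j}^2\ge\alpha^{2+2j}r$. By (16), and (20) with $s=\chi$,
$$J(K)-J^\star\ge\frac{\nu\alpha^4}{4\gamma}\|\Theta_K-\chi\Theta\|_F^2.$$
Thus $J(K)\le(1+\varepsilon)J^\star$ implies $\|\Theta_K/\chi-\Theta\|_F^2\le C_1\gamma\varepsilon r$, with $C_1$ absolute. The number $\chi$ depends only on $\gamma$ and $\rho$, so $\Theta_K/\chi$ is an estimator of $\Theta$. Apply Lemma 4 with $\rho=8C_1\gamma\varepsilon$, which is at most $1$ for small $\gamma_0$.

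*(iii)* Take $d=r$, $\alpha^2=1/4$ and $B_0=0$. The optimal gain is zero, and (19) holds with $\chi=0$. So these systems also lie in $\mathcal S$.

Let $W_\Theta$ be the matrix of the quadratic form $\|\omega-\Theta\zeta\|^2+\|\zeta\|^2$. The matrix $\mathbb E\bar AX\bar A^\top$ has $(y,y)$ entry $\alpha^2\langle W_\Theta,X\rangle$ and $(\xi,\xi)$ block $X_{yy}I/r$. Its other blocks vanish. Half-vectorization changes the Frobenius-induced operator norm by a factor of at most $\sqrt2$. Hence
$$\|\tilde\Sigma'_A\|\le C\big(\sqrt r+\|\Theta^\top\Theta\|_F\big).$$
For uniform $\Theta$, we have $\mathbb E\|\Theta^\top\Theta\|_F^2\le2\rho^2r$. By Markov's inequality, $\|\tilde\Sigma'_A\|\le C\sqrt r$ with probability at least $0.99$.

The $(y,y)$ row of an estimate of $\tilde\Sigma'_A$ gives an estimate of $W_\Theta$ in Frobenius norm, and $-\Theta$ is a block of $W_\Theta$. A successful learner thus achieves $\|\hat\Theta-\Theta\|_F^2\le C_2\varepsilon^2r$ with probability at least $0.89>6/7$. Apply Lemma 4 with $\rho=8C_2\varepsilon^2$, which is at most $1$ for small $\varepsilon_0$. ∎

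### G Proof of Theorem 4

The state is $(y,\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_k)$, and we write $\xi_0=\zeta_0=y$. Take $Q=I$ and $R=1$. For $\theta=\pm1$ and independent standard Gaussians $g_0,\dots,g_k$, let
$$\xi_j^+=2g_j\xi_{j-1},\qquad\zeta_j^+=\zeta_{j-1}\quad(1\le j\le k),\qquad y^+=\theta\,2^{1-k}\xi_k+u+\tfrac12g_0\zeta_k.$$
The input $u=-\theta2^{1-k}\xi_k$ gives $\mathbb Ey_{t+k+1}^2=\frac14\mathbb Ey_t^2$. Consequently
$$\mathbb E\|x_t\|^2\le Ck4^k\,4^{-t/(k+1)}\|x_0\|^2,$$
which verifies the hypotheses.

*A stabilizing gain reveals $\theta$.* Let $K_\xi$ be the coefficient of $\xi_k$ in a gain $K$. The most recent Gaussian factor in $\xi_k$ is independent of all the other state coordinates. Hence
$$\mathbb Ey_{t+k+1}^2\ge(2\theta+2^kK_\xi)^2\,\mathbb Ey_t^2.$$
Stability forces $\operatorname{sign}K_\xi=-\theta$. The two laws of a successful experiment must therefore have total variation distance at least $0.8$.

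*Each transition reveals little.* At a given state and input, the total variation distance between the two transition laws is at most
$$\min(1,4\varrho)\le2\sqrt\varrho,\qquad\varrho=2^{-k}|\xi_k/\zeta_k|.$$
It is zero if $\xi_k=0$.

Generate the randomness in advance. To each transition number $i$, attach the noise for that transition and an initial state, to be used if a rollout starts there. Suppose that transition $i$ occurs after $t$ steps of its rollout.

- If $t\ge k$, then $\xi_k$ and $\zeta_k$ descend from the same value of $y$. Unless that value is zero, $\varrho$ is the absolute value of a product of $k$ independent standard Gaussians.
- If $t<k$, then $\varrho$ is $2^{t-k}$ times the absolute value of a product of $t$ independent standard Gaussians and an independent standard Cauchy variable.

For each $i$, these $k+1$ candidates for $\varrho$ are fixed functions of the pre-generated randomness. They do not depend on the learner. We have
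$$\mathbb E|g_0|^{1/2}\le(2/\pi)^{1/4}<0.9,\qquad2^{-1/2}<0.9,$$
and the absolute Cauchy variable has half-moment $\sqrt2$. Each candidate thus satisfies $\mathbb E\sqrt\varrho\le\sqrt2\,(0.9)^k$. Summing over the candidates, the expected distance at transition $i$ is at most $3(k+1)(0.9)^k$.

Coupling the two experiments one transition at a time bounds their total variation distance by $3N(k+1)(0.9)^k$. This is at least $0.8$ only if $N\ge(10/9)^k/(4k+4)$. ∎

## References

Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J. (2003). Policy search by dynamic programming. *Advances in Neural Information Processing Systems*.

Coppens, P. and Patrinos, P. (2020). Sample complexity of data-driven stochastic LQR with multiplicative uncertainty. arXiv:2005.12167.

Coppens, P. and Patrinos, P. (2022). Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062.

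De Koning, W. L. (1982). Infinite horizon optimal control of linear discrete time systems with stochastic parameters. *Automatica*, 18.

Di, B. and Lamperski, A. (2021). Confidence bounds on identification of linear systems with multiplicative noise. *American Control Conference*.

Gravell, B., Mohajerin Esfahani, P., and Summers, T. (2021). Learning optimal controllers for linear systems with multiplicative noise via policy gradient. *IEEE Transactions on Automatic Control*, 66. arXiv:1905.13547.

Guo, J., Jiang, X., and Zhang, W. (2025). Model-free stochastic linear quadratic control for discrete-time systems with multiplicative and additive noises via semidefinite programming. arXiv:2512.20911.

Kamath, G., Li, J., Singhal, V., and Ullman, J. (2019). Privately learning high-dimensional distributions. *Conference on Learning Theory*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

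Liu, Z. and Wang, L. (2026). Two-stage least-squares identification of linear systems with multiplicative noise. arXiv:2612.34540.

Moghaddam, A. N., Olshevsky, A., and Gharesifard, B. (2025). Sample complexity of linear quadratic regulator without initial stability. arXiv:2502.14210.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166.

Rakhshan, B. and Rabusseau, G. (2020). Tensorized random projections. *International Conference on Artificial Intelligence and Statistics*.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *Conference on Learning Theory*.

Simchowitz, M. and Foster, D. (2020). Naive exploration is optimal for online LQR. *International Conference on Machine Learning*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.

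Tsiamis, A., Ziemann, I., Morari, M., Matni, N., and Pappas, G. J. (2022). Learning to control linear systems can be hard. *Conference on Learning Theory*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vanneste, J. (2010). Estimating generalized Lyapunov exponents for products of random matrices. *Physical Review E*, 81. arXiv:0911.2161.

Wonham, W. M. (1967). Optimal stationary control of a linear system with state-dependent noise. *SIAM Journal on Control*, 5.

Xing, Y., Gravell, B., He, X., Johansson, K. H., and Summers, T. (2022). Identification of linear systems with multiplicative noise from multiple trajectory data. *Automatica*, 144. arXiv:2106.16078.
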